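# Penalized Isotonic Regression on k Levels: An Õ(p√k + k) Algorithm and Barriers to Improving It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Xing solve isotonic regression with $p$ variables and a common penalty made of $k$ convex pieces in time $O(p^{k-1}+p)$. We study how far the dependence on $k$ can be reduced. Triangle detection in a graph with $e$ edges reduces in linear time to an instance with $p,k=O(e)$ and a continuous piecewise linear penalty. For penalties that are finite at only $k$ levels, we prove an unconditional $\Omega(p\sqrt k+k)$ lower bound for deterministic *concatenation algorithms*, a model of dynamic programming. For the same penalties we give an exact algorithm in that model with running time $(p\sqrt k+k)\log^{O(1)}k$, improving the standard $O(pk)$ bound. The exponent $1/2$ is also optimal for all combinatorial algorithms, unless the combinatorial Boolean matrix multiplication conjecture fails.

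## 1. Introduction

Suppose a monotone calibration curve may take only $k$ values, each with its own price. How quickly can it be fitted to $p$ weighted observations? The input has $O(p+k)$ numbers, while the obvious dynamic program fills a table with $pk$ entries. We show that the cost of dynamic programming lies strictly between these two when $p$ and $k$ are comparable.

For convex penalties the pool-adjacent-violators (PAV) algorithm needs only a linear number of poolings [2, 3]. Yu and Xing [1] extended it to penalties with $k$ convex pieces. They obtained linear time for $k=2$ and stated the bound $O(p^{k-1}+p)$ in general. The exponential dependence is easy to remove: running their prefix algorithm from every starting index, in every piece, leaves a shortest path problem of size $O(kp^2)$. The real question is which power of $k$ is needed.

Later work on nonconvex isotonic regression often restricts the variables to a grid of $k$ levels. Bach [4] treats the resulting problem by submodular optimization. On a chain, Lim [5] accelerates the $O(pk)$ dynamic program by pruning, with the same worst-case bound. Message passing [6] handles nonconvex piecewise linear terms, but it stores each term separately, which here already takes space $pk$. Gagneux, Massias and Soubies [7] study sorted concave penalties, for which PAV is exact in the weakly convex regime. We know of no earlier algorithm that beats $pk$ by a polynomial factor for an arbitrary common penalty and arbitrary weights, and of no polynomially superlinear lower bound.

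In §3 we reduce triangle detection to the problem of Yu and Xing (Theorem 1). In §4 the same instances give an unconditional $\Omega(p\sqrt k+k)$ bound for deterministic algorithms that build solutions by concatenation (Theorem 2). In §5 we attain this bound on every grid of $k$ levels, up to logarithmic factors (Theorem 3).

Our algorithm is for grids only. We do not claim the same running time for all piecewise convex penalties, and we do not rule out a speedup by fast matrix multiplication.

## 2. Problem definition

After reversing the indices, problem (14) of [1] reads

$$
\min_{x_1\le\cdots\le x_p}F(\mathbf x)=\sum_{i=1}^p g_i(x_i),\qquad g_i(x)=w_ix^2-m_ix+\lambda_if(x). \tag{1}
$$

We assume $w_i\ge0$ and $\lambda_i>0$ throughout. The penalty $f:\mathbb R\to\mathbb R\cup\{\infty\}$ is *$k$-convex* if the line can be cut into $k$ intervals on each of which $f$ is convex. Two cases concern us.

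**Example 1** (Piecewise linear penalties). A continuous function with $k$ linear pieces is $k$-convex. The capped absolute value is the basic case.

**Example 2** (Tabulated penalties). Call $f$ *tabulated* if it is finite exactly on a given grid of *levels* $t_1<\cdots<t_k$. It is then $k$-convex. Discretizing an arbitrary penalty, as in [4, 5], produces this case.

A *block*, or *range*, is an index set $(a,b]=\{a+1,\dots,b\}$. For a block $I$, the symbols $g_I,w_I,m_I,\lambda_I$ denote sums over $I$. Prefix sums give $g_I(t)$ in constant time at any level $t$. Arithmetic operations and comparisons have unit cost, and $\tilde O$ hides powers of $\log k$.

## 3. A reduction from triangle detection

Consider a tripartite graph with $N$ vertices and parts $U,V,Z$. Let $e_{UV}\ge1$, $e_{UZ}$ and $e_{VZ}$ count the edges between the parts. For an edge $uv$ between $U$ and $V$, let $\tau_{uv}$ be the number of triangles containing it.

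**Theorem 1.** *In linear time one can construct a number $F_0$ and an instance of (1), with rational data of $O(\log N)$ bits and only two distinct ratios $w_i/\lambda_i$, such that:*

*(a) $p=O(e_{UV}+e_{UZ})$, and $f$ is continuous and piecewise linear with $O(|V|+e_{VZ})$ pieces;*

*(b) $\min F=F_0-\max_{uv}\tau_{uv}$;*

*(c) all minimizers take their values in an explicit grid of $|V|(|Z|+1)+2$ levels.*

The penalty has one window for each $v\in V$, and the chain has one group of variables for each $u\in U$. The order constraint lets a single group enter a single window, where it counts common neighbors.

*Proof.* Delete the vertices of $U$ with no neighbor in $V$, and number each part from 1. Put
$$n=\max(|V|,|Z|),\qquad \nu=4n+1,\qquad \kappa=\nu^4,\qquad \ell_v=4nv .$$
Let $\rho$ be a sufficiently large polynomial in $n$. In estimates involving $\rho$, the notation $O(\cdot)$ hides polynomials in $n$ that do not depend on $\rho$.

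*The penalty.* Set $\bot=-\rho^2$, $\top=2\rho^3$ and
$$W=\bigcup_{v\in V}\big(\{\ell_v\}\cup[\ell_v+1,\ell_v+2n]\big).$$
For now, restrict the variables to $W\cup\{\bot,\top\}$. Let $d_v(s)$ be the maximum of $0$ and the numbers $1-|s-2z|$, over the neighbors $z\in Z$ of $v$. Define
$$h(\bot)=h(\top)=-\rho^3,\qquad h(\ell_v+s)=s^2-\nu s-d_v(s)\quad(s\in\{0\}\cup[1,2n]),$$
and $f(x)=h(x)-x^2$. Then $f$ is piecewise linear on each window and $h(\ell_v)=0$. On $W$ we have $-\nu^2\le h\le0$. The components of $W$ are at least 1 apart, so $h$ is $\nu^2$-Lipschitz there.

Each cost below is a positive multiple of $h$ plus a convex quadratic or affine function. It therefore has the form (1) up to an additive constant, which we absorb into $F_0$.

*The groups.* Let $u$ have neighbors $v_1<\cdots<v_d$ in $V$. Let $\alpha_u$ be the sum of $\nu-4z$ over its neighbors $z\in Z$. Put
$$A_{uv}(x)=\kappa(x-\ell_v)^2-\alpha_u\ell_v,\qquad \Delta_j=A_{uv_j}-A_{uv_{j-1}},\qquad \gamma_j=\Delta_j(\bot)/\rho^3 .$$
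Group $u$ consists of the following variables, in this order:

- *selectors* $j=d,d-1,\dots,2$, with costs $\Delta_j+\gamma_jh$;
- one *anchor*, with cost $A_{uv_1}+h$;
- one *probe* for each neighbor $z\in Z$ of $u$, in increasing order of $z$, with cost $b_z(x)=h(x)+(\nu-4z)x+4z^2$.

The function $\Delta_j$ is affine with slope at most $-8$. For large $\rho$ we have $0<\gamma_j=O(1/\rho)$, so we may assume $\gamma_j\le\nu^{-2}$. Hence a selector costs $0$ at $\bot$, and its cost is strictly decreasing on $W$.

For a probe,
$$b_z(\ell_v+s)=(s-2z)^2-d_v(s)+(\nu-4z)\ell_v,\qquad b_z(\top)\ge\rho^3 .$$
If $vz$ is not an edge, then $d_v(s)>0$ forces $|s-2z|>1$. Passing to a later window increases the last term by at least 4. It follows that $b_z\ge0$ on $W\cup\{\top\}$. It also follows that, over $x\ge\ell_v$, the unique minimizer of $b_z$ is $\ell_v+2z$, with value
$$(\nu-4z)\ell_v-\mathbb 1[vz\text{ is an edge}]. \tag{2}$$

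For $v=v_J$, the *canonical placement* of the group puts the selectors $j>J$ at $\bot$, the other selectors and the anchor at $\ell_v$, and probe $z$ at $\ell_v+2z$. The functions $\Delta_j$ telescope, so by (2) its cost is $-\tau_{uv}\le0$.

We claim that every optimal placement of the group is canonical. Let $t$ be the value of the anchor. If $t\in\{\bot,\top\}$, the anchor costs at least $\rho^4-O(\rho^3)$ and every other variable costs at least $-O(\rho^3)$. The total is then positive, so we must have $t\in W$.

The selectors at $\bot$ are those with $j>J$, for some $J\ge1$. The others lie in $W$, so they are best placed at $t$. With $v=v_J$, the selectors and the anchor then cost
$$A_{uv}(t)+\Big(1+\sum_{j=2}^J\gamma_j\Big)h(t).$$
If $t\ne\ell_v$, then $|t-\ell_v|\ge1$, and the group costs at least $\kappa-4n^3\nu-\nu^2-n>0$. Hence $t=\ell_v$, and (2) proves the claim.

*Joining the groups.* Let $G_u(x)$ be the cost of group $u$ when all its variables equal $x$. Between groups $u$ and $u+1$, insert a *separator* with cost $\Lambda(h+\rho^3)+a_u$. Here $a_u$ is the affine function with
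$$a_u(\bot)=-G_u(\bot),\qquad a_u(\top)=-G_{u+1}(\top).$$
Choose $\Lambda$ larger than the sum of the maximum absolute values, on $W\cup\{\bot,\top\}$, of all the $a_u$ and of the costs of all group variables.

Since $h+\rho^3\ge1$ on $W$, a separator in $W$ makes the total cost positive. So in an optimal solution there is a group $u$ with everything before it at $\bot$ and everything after it at $\top$. The costs outside group $u$ cancel. Let $\mathbf x^{uv}$ be the solution of this form that uses the canonical placement for $v$. We have shown that
$$\text{the minimizers are exactly the }\mathbf x^{uv}\text{ with }\tau_{uv}\text{ maximal.} \tag{3}$$
This gives (b) and (c), with the grid $\{\bot,\top\}\cup\{\ell_v+2z:v\in V,\ 0\le z\le|Z|\}$. The ratio $w_i/\lambda_i$ is $\kappa+1$ for anchors and $1$ for all other variables.

Finally, extend $f$ continuously over each gap of its domain by a tent with slopes $\pm L$, and beyond $\bot$ and $\top$ by rays rising at rate $L$. For polynomially large $L$, every $g_i$ strictly decreases when its variable slides downhill to the old domain. This sliding preserves order, so the minimizers are unchanged. All numbers used have $O(\log N)$ bits. ∎

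**Corollary 1.** *(i) If (1) can be solved in time $O((p+k)^\gamma)$, $\gamma\ge1$, for continuous penalties with $k$ linear pieces, then triangles in graphs with $e$ edges can be detected in time $O(e^\gamma)$.*

*(ii) Fix $0<\alpha<2$ and $\varepsilon>0$. Suppose tabulated instances with at most $p$ variables and at most $k=\lceil p^\alpha\rceil$ levels can be solved in time $O((p\sqrt k)^{1-\varepsilon})$. Then triangles in $N$-vertex graphs can be detected in time $O(N^{3-\delta})$ for some $\delta>0$.*

*Proof.* For (i), remove isolated vertices and take three copies of the vertex set.

For (ii), choose $q\asymp s^{2/\alpha-1}$ with $\max(q,s)=N$. Split $U$ into parts of size $q$, and split $V$ and $Z$ into parts of size $s$. Each of the $O(N^3/(qs^2))$ triples of parts gives an instance with $O(qs)$ variables and $O(s^2)$ levels. It is built and solved in time $O(qs+s^2+(qs^2)^{1-\varepsilon})$. Both $q$ and $s$ are $N^{\Omega(1)}$, so the saving is polynomial. ∎

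The classical bounds for triangle detection are $O(e^{3/2})$ [9] and $e^{2\omega/(\omega+1)+o(1)}$ [10], where $\omega$ is the exponent of matrix multiplication. The latter exponent is at least $4/3$ whatever the value of $\omega$.

Our reductions use no matrix multiplication. Thus an algorithm as in (ii) that is *combinatorial*, in the customary informal sense, would refute the combinatorial Boolean matrix multiplication conjecture [11]. Recent combinatorial algorithms save only a subpolynomial factor over $N^3$ [12].

## 4. An unconditional lower bound for dynamic programming

Hardness conjectures can fail, as the recent refutation of the 3SUM and APSP hypotheses shows [8]. We therefore also prove a bound that needs no conjecture. The model is patterned on the path-comparison model of Karger, Koller and Phillips [13].

A *partial solution* is a nondecreasing assignment of levels to a range. Its cost is the sum of the $g_i(x_i)$ over that range.

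**Definition 1** (Concatenation algorithm). Fix a constant $c$. A concatenation algorithm is a family of finite deterministic decision trees, one for each $p$ and $k$, that output a minimizer of every tabulated instance. Each step does one of the following:

1. *Evaluate* $g_I(t)$ and store the constant partial solution $t$ on $I$.
2. *Concatenate* two stored partial solutions on adjacent ranges, provided the result is nondecreasing, and store the result.
3. *Compare* the costs of two stored partial solutions.
4. *Test* the sign of any polynomial in the levels, all the $\lambda_i$, at most $c$ values of $f$, and at most $c$ prefix sums of $\mathbf w$ and $\mathbf m$.

Step 4 covers pooling decisions and the usual geometric predicates. The model contains the $O(pk)$ dynamic program, the enumeration of partitions in [1] when applied to a grid, and the algorithm of §5.

**Theorem 2.** *Every concatenation algorithm takes $\Omega(p\sqrt k+k)$ steps on some tabulated instance with at most $p$ variables and at most $k$ levels, for all $p\ge1$ and all $k$ larger than a constant depending on $c$.*

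*Proof.* Making an unread value of $f$ very negative forces every variable to that level. So at most one value can remain unread, and $\Omega(k)$ steps are needed. We may now assume $p\ge\sqrt k$.

Put $n=\lfloor\sqrt k/2\rfloor\ge2c+3$ and $q=\lfloor(p+1)/(2n+1)\rfloor\ge1$. Take the tabulated instance of Theorem 1 with $|U|=q$ and $|V|=|Z|=n$, where $U$ is completely joined to $V$ and $Z$ and there are no other edges. It has $q(2n+1)-1\le p$ variables and at most $k$ levels. By (3), its minimizers are exactly the $qn$ points $\mathbf x^{uv}$.

We perturb this instance with three families of small parameters:

- For $z\ge1$, add $\delta_{vz}$ to $h$, and hence to $f$, at the level $\ell_v+2z$.
- Add $\mu_{uz}(h+\rho^3)$, with the perturbed $h$, to the cost of probe $z$ in group $u$.
- Add $\eta_{uv}\varphi/\varphi(\ell_v)$ to $A_{uv}$, where $\varphi(x)=(x-\bot)(\top-x)$.

The added functions vanish at $\bot$ and $\top$, so the $\gamma_j$ and $a_u$ are unchanged. We keep $\Lambda$ fixed. For small parameters this is a valid instance, and its minimizers are among the $\mathbf x^{uv}$. Up to a common constant, $\mathbf x^{uv}$ costs
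$$\Phi_{uv}=\eta_{uv}+\sum_z\big[(1+\mu_{uz})\delta_{vz}+c_z\mu_{uz}\big],$$
where $c_z=4z^2-2\nu z+\rho^3$.

The equations $\Phi_{uv}=0$ define $\eta=\eta(\mu,\delta)$. Call the resulting instances *tied*. The tree has finitely many comparisons and tests, and each is the sign of a polynomial in $(\mu,\delta,\eta)$. Choose a small generic $(\mu,\delta)$, so that any of these polynomials that vanishes on this tied instance vanishes identically after substituting $\eta(\mu,\delta)$. Run the algorithm on this instance, and consider the steps with outcome zero.

*A test with outcome zero is zero for all $(\mu,\delta,\eta)$.* It is a polynomial in $\mu$, a set $C$ of at most $c$ coordinates of $\delta$, and $B\eta$, where $B$ is a constant matrix with at most $c$ linearly independent rows. Fix $\mu$ and $\delta_C$. Then $B\eta(\mu,\delta)$ is an affine function of the remaining coordinates of $\delta$. If this function is not surjective, some nonzero $\beta$ in the row space of $B$ satisfies
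$$\sum_u\beta_{uv}(1+\mu_{uz})=0\qquad\text{for all }(v,z)\notin C .$$
For each $v$, the vector $(\beta_{uv})_u$ lies in a fixed space of dimension at most $c$. It is orthogonal to at least $n-c\ge c$ of the vectors $(1+\mu_{uz})_u$. For generic $\mu$ this forces it to vanish, a contradiction. So for generic $\mu$ the polynomial vanishes at all values of its other arguments, and it is the zero polynomial.

*A comparison with outcome zero is expensive if it depends on $\eta$.* For partial solutions $P$ and $Q$, the difference of their costs has the form
$$\sum_{u,z}\mu_{uz}\big(\delta(P_{uz})-\delta(Q_{uz})\big)+\sum_{u,v}\beta_{uv}\eta_{uv}+(\text{an affine function of }\mu,\delta),$$
with constant $\beta_{uv}$. Here $P_{uz}$ is the level that $P$ gives to probe $z$ of group $u$, and $\delta(\cdot)$ is the perturbation at that level, taken as zero if the probe is absent. Substitute $\eta(\mu,\delta)$. The coefficient of $\mu_{uz}\delta_{vz}$ must vanish, so
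$$\mathbb 1[P_{uz}=\ell_v+2z]-\mathbb 1[Q_{uz}=\ell_v+2z]=\beta_{uv}\qquad\text{for every }z .$$
If $\beta_{uv}\neq0$, then one of $P,Q$ puts every probe $z$ of group $u$ at $\ell_v+2z$. These levels are distinct. Hence each probe $2\le z\le n-1$ was evaluated at its level as a one-element block. Different pairs $(u,v)$ require different evaluations.

Suppose the run makes fewer than $(qn-1)(n-2)$ evaluations. Then for at least two pairs $(u,v)$, no step with outcome zero depends on $\eta_{uv}$. Choose such a pair for which $\mathbf x^{uv}$ is not the output, and decrease $\eta_{uv}$ slightly. Every outcome is preserved, but $\mathbf x^{uv}$ becomes the unique minimizer, so the output is wrong. Thus at least $(qn-1)(n-2)=\Omega(p\sqrt k)$ evaluations are made. ∎

## 5. A matching algorithm for tabulated penalties

**Theorem 3.** *For a tabulated penalty with $k$ levels, problem (1) can be solved exactly in deterministic time $\tilde O(p\sqrt k+k)$, by a concatenation algorithm.*

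We will advance the dynamic program across $r$ variables in time $\tilde O(k+r^2)$ instead of $O(kr)$, and then take $r=\lceil\sqrt k\rceil$. The notation of §§3–4 is no longer in use.

A *subproblem* is (1) restricted to a range and to a nonempty set of levels. Its minimizers are closed under coordinatewise minimum, so there is a least one. Replacing $f(t)$ by $f(t)+\epsilon t$, for an infinitesimal $\epsilon>0$, breaks ties by $\sum_i\lambda_ix_i$. We may therefore assume that every subproblem, and every $g_I$ on every set of levels, has a unique minimizer. Reversing both the indices and the real line preserves the form (1), so each statement below has a *mirror image*.

We use two subroutines.

- *Block minimization.* After $\tilde O(|S|)$ preprocessing of a set $S$ of levels, any $g_I$ can be minimized over any interval of $S$ in time $\tilde O(1)$. Indeed, $g_I(t)$ is linear in $(t,t^2,f(t))$. A linear function can be minimized over $n$ points of $\mathbb R^3$ in time $O(\log n)$ after $O(n\log n)$ preprocessing [15]. We build this structure at each node of a balanced tree on $S$.
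- *Chaining.* Given a list of pairs $((a,b],z)$ and an array $D$, perform $D[b]\leftarrow\min(D[b],D[a]+g_{(a,b]}(z))$ in lexicographic order of $(z,a)$. This finds the cheapest extensions by consecutive listed blocks with nondecreasing levels.

### Pooling at a given level

Define the affine functions $L_I(t)=(m_I-2w_It)/\lambda_I$. For any blocks $I$ and $K$, the penalty cancels from $g_I-(\lambda_I/\lambda_K)g_K$. What remains is a quadratic with derivative
$$\lambda_I(L_K-L_I). \tag{4}$$

Call $I=(a,b]$ *pooled at $t$* if $L_{(c,b]}(t)\le L_I(t)$ for all $a<c<b$. Such $t$ form an interval.

The *PAV partition* of a range at $t$ is given by the corners of the lower convex hull of its cumulative sums $(\lambda_{(0,i]},\,m_{(0,i]}-2tw_{(0,i]})$, as in [3]. Its blocks are pooled at $t$, and their slopes $L_I(t)$ strictly increase. A corner lies strictly below every chord passing over it. Hence every pooled block in the range lies within one block of the partition.

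**Lemma 1.** *Let $y\le x_{c+1}\le\cdots\le x_a\le z$ be levels and let $K$ be a block. Suppose that $L_{(d,a]}\le L_K$ at $y$ and at $z$, for all $c\le d<a$. Then*
$$\sum_{i\in(c,a]}\big[g_i(x_i)-g_i(y)\big]\ \ge\ \sum_{i\in(c,a]}\frac{\lambda_i}{\lambda_K}\big[g_K(x_i)-g_K(y)\big].$$
*In particular, if $K$ is pooled at $y$ and at $z$, an optimal solution whose values on $K$ lie in $[y,z]$ is constant on $K$.*

*Proof.* Put $x_c=y$ and $H_d=g_{(d,a]}-(\lambda_{(d,a]}/\lambda_K)g_K$. The left side minus the right side is $\sum_{d=c}^{a-1}[H_d(x_{d+1})-H_d(x_d)]$. Each $H_d$ is nondecreasing on $[y,z]$ by (4).

For $K=(c,a]$, the inequality says that the cost on $K$ is at least an average of the numbers $g_K(x_i)$. The best of these constant values is feasible and no worse, so uniqueness gives the last assertion. ∎

Fix a range $R$, and let $I=(a,b]\subseteq R$ be pooled at $t$. Its *left guard* is the largest $c<a$ such that $(c,b]\subseteq R$ is pooled at $t$. Its *right guard* is the smallest $d>b$ such that $(a,d]\subseteq R$ is pooled at $t$. Either may be absent. A *cell* of $R$ is a pair $(I,J)$, where $J$ is a maximal run of grid levels on which $I$ is pooled and neither guard changes.

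There are $O(|R|^2)$ cells. Indeed, as $t$ increases, each block starts and stops being pooled at most once. Each such change alters the left guard of at most one other block and the right guard of at most one other block.

The same sweep lists the cells in time $\tilde O(|R|^2)$ once the pooled intervals are known. To find those intervals for a fixed $b$, insert the lines $L_{(a,b]}$, for $a=b-1,b-2,\dots$, into an upper envelope. Record where each new line lies on or above the previous envelope.

**Lemma 2.** *Let $\mathbf x$ be optimal for a range $R'\subseteq R$ on a set $S$ of levels. Split each maximal constant run of $\mathbf x$ by its PAV partition at its own level. Let $I=(a,b]$ be a resulting block, with level $z$, and let $(I,J)$ be the cell of $R$ with $z\in J$.*

*(a) If the left guard $c$ exists and $c+1\in R'$, then $x_{c+1}<\min J$. If the right guard $d$ exists and $d\in R'$, then $x_d>\max J$.*

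*(b) The level $z$ minimizes $g_I$ over $J\cap S$.*

*Proof.* (a) Suppose $x_{c+1}\ge\min J$. The block $(c,b]$ is pooled throughout $J$, so $\mathbf x$ is constant on it by Lemma 1. It is then a pooled block within one run that strictly contains $I$, which is impossible. The second assertion is the mirror image.

(b) Let $y\ne z$ be the minimizer. By symmetry assume $y<z$. Let $(c,b]$ consist of the indices $i\le b$ in $R'$ with $x_i\ge y$. By (a), no block $(d,b]$ with $c\le d<a$ is pooled at a level of $J$.

It follows that $L_{(d,b]}<L_I$ on $J$ for all these $d$, because the largest $d$ violating this at some level would give a pooled block. Hence $L_{(d,a]}<L_I$ on $J$. By Lemma 1 with $K=I$, lowering the variables in $(c,a]$ to $y$ does not increase their cost. Lowering those in $I$ to $y$ strictly decreases theirs. The result is feasible, contradicting optimality. ∎

### Slabs

Fix a range $G$ with at most $r$ indices, and split it recursively into halves. Call the resulting ranges *nodes*. A *slab* is a maximal run of levels on which the PAV partition of every node is constant.

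An interior index $c$ is a corner for a node exactly when $\max_aL_{(a,c]}(t)<\min_bL_{(c,b]}(t)$, with both blocks ranging within the node. This holds on an interval of $t$. So there are $O(r\log r)$ slabs, and computing these envelopes finds them in time $\tilde O(r^2)$.

A cell $(I,J)$ of a node $R$ is *active* in a slab $\sigma$ if $J$ meets $\sigma$, and either $J\not\supseteq\sigma$ or one of its guards is absent. Let $N(R,\sigma)$ be the number of active cells.

At each level, exactly one pooled block with a given right end has no left guard. The mirror statement holds for right guards. Also, a cell meets at most two slabs without containing them. Therefore $N(R,\sigma)\ge|R|$, and
$$\sum_{R,\sigma}N(R,\sigma)=\sum_R O\big(|R|^2+|R|\,r\log r\big)=\tilde O(r^2). \tag{5}$$
All active cells can be listed within this bound.

The next lemma handles a node that lies entirely in one slab.

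**Lemma 3.** *Let $R$ be a node and $S$ a subset of a slab. For $y\le z$ in $S$, let $C_R(y,z)$ be the optimal cost of $R$ on $S\cap[y,z]$. Given $V:S\to\mathbb R\cup\{\infty\}$, all the values*
$$\min_{y\le z}\,[V(y)+C_R(y,z)],\qquad z\in S,$$
*and minimizers $y$ can be found in time $\tilde O(|R|+|S|)$.*

*Proof.* Let $I_1,\dots,I_h$ be the PAV partition of $R$ on the slab. By Lemma 1, optimal solutions are constant on each $I_j$. By (4), the function $g_{I_{j+1}}/\lambda_{I_{j+1}}-g_{I_j}/\lambda_{I_j}$ is decreasing on the slab. So the separate minimizers of the blocks are already in order, and
$$C_R(y,z)=\sum_j\ \min_{S\cap[y,z]}g_{I_j}. \tag{6}$$

Consequently, the solution on a union of two adjacent intervals of $S$ is a prefix of the solution on the lower interval followed by a suffix of the solution on the upper one. Binary search finds the switching index.

Store solutions as persistent balanced trees over $I_1,\dots,I_h$ [17], with costs at the nodes and each constant subtree represented by one node. Such a splice then takes time $\tilde O(1)$. Build a balanced tree on $S$, and store the solution for every prefix and suffix of each of its intervals, adding one level at a time. This takes time $\tilde O(|S|)$. Afterwards any $C_R(y,z)$ needs only one splice.

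For $y<y'\le z<z'$ we have
$$C_R(y,z)+C_R(y',z')\le C_R(y,z')+C_R(y',z).$$
This holds termwise in (6): one minimum on the left equals the minimum over the union, and the other is at most the minimum over the intersection. Discard the $y$ with $V(y)=\infty$. By the inequality, the least optimal $y$ is nondecreasing in $z$. Solving for the middle $z$ and recursing on both sides, as in [16], inspects $\tilde O(|S|)$ entries. ∎

It remains to handle the slabs in which a solution enters and leaves $G$.

**Lemma 4.** *Let $R=(u,v]$ be a node and $S$ a subset of a slab $\sigma$. For $y\in S$ and $i\in R$, let $M(y,i)$ be the optimal cost of $(u,i]$ on $S\cap[y,\infty)$. Given real-valued $V$ and $U$, one can compute*

*(a) $\min_y[V(y)+M(y,i)]$ for all $i\in R$, and*

*(b) $\min_i[M(y,i)+U(i)]$ for all $y\in S$,*

*in time $\tilde O(|S|+\sum_{R'}N(R',\sigma))$, where $R'$ ranges over the nodes contained in $R$.*

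*Proof.* For $\theta\in S$, form a list $Q(\theta)$ as follows. For each active cell $(I,J)$ of $R$, include $I$ together with its minimizer over $J\cap S\cap[\theta,\infty)$, if that set is nonempty.

Let $y\le\theta$, and split the solution for $M(y,i)$ as in Lemma 2. Each of its cells is active, because a left guard $c$ would give $\min J>x_{c+1}\in\sigma$. Lemma 2(b) therefore shows that
$$\text{each of its blocks with level at least }\theta\text{ appears, with that level, in }Q(\theta). \tag{7}$$
In particular, chaining $Q(\theta)$ gives $M(\theta,i)$ for all $i$ in time $\tilde O(N(R,\sigma))$.

For $y<y'$ and $i<i'$ we have
$$M(y,i')+M(y',i)\le M(y,i)+M(y',i'). \tag{8}$$
This is the usual lattice argument [14]. Take the two solutions on the right. Their maximum on $(u,i]$ is feasible for $(y',i)$. Their minimum, followed by the rest of the longer solution, is feasible for $(y,i')$.

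If $|R|=1$, a scan solves both problems, and if $S$ is empty there is nothing to do. Otherwise let $R_1=(u,c]$ and $R_2=(c,v]$ be the children of $R$. For a level $\theta$ chosen below, we recurse on $(R_1,S_1)$ and $(R_2,S_2)$, where
$$S_1=S\cap[\theta,\infty),\qquad S_2=\big(S\cap(-\infty,\theta)\big)\cup\{\text{levels in }Q(\theta)\}.$$
By (7), every solution for $M(y,i)$ with $y\le\theta$ uses only levels in $S_2$.

(a) Use Lemma 3 to compute $V_1(z)=\min_{y\le z}[V(y)+C_{R_1}(y,z)]$ on $S$. Let $\theta$ be an optimal $y$ for $z=\max S$, which is an optimal $y$ for $i=c$. By (8), each $i\in R_1$ has an optimal $y\ge\theta$, and each $i\in R_2$ has an optimal $y\le\theta$. So the first recursive call, with input $V$, and the second, with input $V_1$, return the required values.

(b) By (8), if some optimal $i$ for $y$ lies in $R_1$, the same holds for every larger $y$. Let $\theta$ be the first level with this property. Binary search finds it, with one chaining per probe. If there is no such level, take $\theta=\infty$, $S_1=\emptyset$ and $S_2=S$.

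The first recursive call answers all $y\ge\theta$. Let $X$ be the output of the second. For $y<\theta$, the answer is the minimum of $C_{R_1}(y,z)+X(z)$ over $z\in S_2$ with $z\ge y$. The mirror image of Lemma 3 computes these minima.

Apart from recursion, a call costs $\tilde O(|S|+N(R,\sigma))$. Moreover,
$$|S_1|+|S_2|\le|S|+N(R,\sigma).$$
So at each of the $O(\log r)$ depths, the level sets have total size at most $|S|+\sum_{R'}N(R',\sigma)$. ∎

### Assembling the algorithm

*Proof of Theorem 3.* Let $G=(u,v]$. Suppose we know $V(y)$, the optimal cost of $(0,u]$ on the levels at most $y$, for every level $y$. Initially $u=0$ and $V=0$. We compute the corresponding function $V'$ for $(0,v]$.

Process the slabs $\sigma$ in increasing order. For $u\le i\le v$, maintain the cost $D[i]$ of some partial solution on $(0,i]$ that uses only slabs already processed. Initially $D[i]=\infty$. For each slab, do the following.

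1. For $z\in\sigma$, let $V'(z)$ be the smaller of
$$\min_{y\in\sigma,\ y\le z}[V(y)+C_G(y,z)]$$
and
$$\min_{u\le i\le v}\big[D[i]+\text{optimal cost of }(i,v]\text{ on }\sigma\cap(-\infty,z]\big].$$
Use Lemma 3 and the mirror image of Lemma 4(b). Omit the second term in the first slab.
2. Update $D$ by chaining a list with two kinds of pairs. For each active cell $(I,J)$ of $G$, include $I$ with its minimizer over $J\cap\sigma$. For each cell $(I,J)$ of $G$ whose minimizer over all of $J$ lies in $\sigma$, include $I$ with that minimizer.
3. For $i\in G$, replace $D[i]$ by the minimum of itself and $\min_{y\in\sigma}[V(y)+M(y,i)]$, using Lemma 4(a) with $R=G$ and $S=\sigma$. Set $D[u]=V(\max\sigma)$.

Every finite value computed is the cost of a feasible partial solution. It remains to show that the optimum is found.

Let $\mathbf x$ be optimal for $(0,v]$ on the levels at most $z$, and put $y=x_{u+1}$. Its restriction to $G$ is optimal on the levels in $[y,z]$. If $y$ and $z$ lie in the same slab, step 1 finds its cost.

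Otherwise split this restriction as in Lemma 2. Step 3 accounts for the blocks in the slab of $y$, and step 1 for those in the slab of $z$. Consider a block $I$, with cell $(I,J)$, whose level lies in a slab $\sigma$ strictly between these two. By Lemma 2(b), its level minimizes $g_I$ over $J\cap[y,z]$.

- If the cell is active, the block is listed in step 2, since $\sigma\subseteq[y,z]$.
- If it is not active, it has both guards. Then $J\subseteq[y,z]$ by Lemma 2(a), so the block is again listed in step 2.

Hence the computed value is at most the cost of $\mathbf x$, and $V'$ is exact.

By (5) and Lemmas 3 and 4, all slabs together take time $\tilde O(k+r^2)$. With $r=\lceil\sqrt k\rceil$ and $\lceil p/r\rceil$ consecutive ranges $G$, the total is $\tilde O(p\sqrt k+k)$.

Every cost is formed by evaluations and concatenations, and recording these recovers a minimizer. The envelope and convex hull computations use predicates on a constant number of prefix sums and values of $f$. Breaking ties between costs involves only $\boldsymbol\lambda$ and the levels. So this is a concatenation algorithm. ∎

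If all ratios $w_i/\lambda_i$ are equal, the lines $L_I$ are parallel and the PAV partition does not depend on $t$. Formula (6) then solves a tabulated instance in time $\tilde O(p+k)$. Theorem 1 shows that two distinct ratios already suffice to encode triangle detection.

## 6. Conclusion

On a grid of $k$ levels, the order-restricted problem of Yu and Xing has complexity $p\sqrt k+k$ for concatenation algorithms, up to powers of $\log k$. A polynomially faster combinatorial algorithm, in any regime $k=p^\alpha$ with $0<\alpha<2$, would refute the combinatorial Boolean matrix multiplication conjecture. For continuous piecewise linear penalties, the problem is at least as hard as triangle detection in sparse graphs. We leave open whether the square-root running time extends to those penalties, and whether fast matrix multiplication can improve it.
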